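\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{m}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\sigt}{\widetilde{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{$\mathsf{CHARLES}$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}

\begin{document}
\title{A Tight Power Threshold for Over-the-Air Federated Learning with Channel-Adaptive Local Steps}
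\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (OTA-FL) with channel inversion must cope with deep fades. The \alg{} algorithm does so by letting each client train until its averaged update meets the power constraint. The number of local steps then depends on the global model, and in this paper, we ask whether this feedback loop is stable. We consider smooth strongly convex losses, Rayleigh fading, and Gaussian channel estimation error of any variance. We show that, up to absolute constants, the normalized power needed to guarantee convergence is the condition number times the largest squared sample gradient at the optimum. Above this threshold, \alg{} converges almost surely from every initial model, and we determine the order of its bias. Below it, $4n+1$ strongly convex clients can make the global model track any smooth $n$-dimensional dynamical system with a trapping ball. In particular, nine clients can keep the model circling the optimum forever, even with exact gradients and diminishing learning rates.
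\end{abstract}

\section{Introduction}
In federated learning (FL), many clients train one model without sending their data to the server \cite{mcmahan}. On a wireless uplink, they can transmit simultaneously and let the channel add their updates, which is known as over-the-air FL (OTA-FL) \cite{amiri}. To give this sum the correct weights, each client divides its signal by its channel gain, using estimated channel state information (CSI). In a deep fade, this takes more power than the client has, and the usual remedy is to stay silent \cite{baa}.

The \alg{} algorithm of Mao, Yang, Qiu, Liu, and Yener \cite{charles}, which builds on \cite{acpc}, spends computation instead. A client transmits the average of its local gradients. This average tends to zero as local training continues, so the client trains until the inverted signal fits its power budget. No client is dropped.

However, this rule makes the number of local steps a {\it stopping time} that depends on the current model. The analysis in \cite{charles} treats the step counts as given numbers. Moreover, as its authors note, their bound diverges under Gaussian CSI error. This leaves a basic question: {\it if every loss is strongly convex, does the global model converge?} With a fixed number of local steps, the answer is yes, since local training is a contraction.

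In this paper, we show that the answer for \alg{} depends on the power. Let $\kappa$ be the condition number, let $\zeta$ bound the sample gradients at the optimum, and let $\Gamma$ be the power budget in units of squared gradient. Our main contributions are the following:
\begin{itemize}
\item We prove that \alg{} converges almost surely whenever $\Gamma\ge2500\kappa\zeta^2$. The result allows stochastic gradients and any Gaussian CSI error, and needs no global gradient bound.
\item We prove that this threshold is tight up to an absolute constant. Below it, the model can cycle forever, even though the mean update at the optimum is exactly zero.
\item We show more generally that \alg{} can follow arbitrary $n$-dimensional dynamics once $\kappa$ exceeds a constant times $n\max\{1,\Gamma/\zeta^2\}$.
\end{itemize}

\begin{table*}[t]
\caption{Long-run behavior of local training.}
\label{tab:related}
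\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Work} & Losses & Number of local steps & Conclusion\\ \hline
Reference \cite{fixedpoint} & strongly convex & fixed & unique limit\\ \hline
Reference \cite{rush} & non-convex example & fixed & periodic behavior\\ \hline
Reference \cite{charles} & non-convex & treated as given & stationarity bound, infinite for Gaussian CSI error\\ \hline
\textbf{This paper} & strongly convex & stopping time & unique limit above a threshold, arbitrary dynamics below\\ \hline
\end{tabular}
\end{table*}

\section{Related Work}
OTA-FL with imperfect CSI has been analyzed for truncated channel inversion \cite{obda,yao} and for optimized transceivers \cite{ma}. Power scaling for unequal numbers of local steps is studied in \cite{charge}. In \cite{fedoag}, unbiased convergence is obtained by combining truncation with a side channel for update norms, so that the decision to transmit depends only on the fading. Our subject is the rule of \cite{acpc,charles}, in which the client's decision also depends on its update.

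Another line of work studies the limit of local training. Unequal step counts can move this limit \cite{fednova}, but for strongly convex losses and a fixed step count it is unique \cite{fixedpoint}. Closest to our negative result, Charles and Rush \cite{rush} showed that the mean update need not be a gradient field, and exhibited periodic behavior with non-convex losses. Gradient clipping, another way to bound an update, is known to cause bias and to destroy gradient structure \cite{song,koloskova}. The idea of proving that a natural process can imitate arbitrary dynamics appears in Smale's work on competing species \cite{smale} and in learning in games \cite{games}. We pass from mean updates to random iterates by the standard ODE method \cite{benaim}.

To our knowledge, neither convergence nor instability has been established for local training stopped by a power constraint under Rayleigh fading. Table~\ref{tab:related} summarizes the comparison.

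\section{System Model}
\subsection{Federated Learning Model}
There are $m$ clients with weights $\alpha_i>0$ summing to one. The goal is to minimize $F=\sum_i\alpha_iF_i$ over $\R^d$, where $F_i$ is the average of the sample losses $F(\cdot,\xi)$ over a finite dataset $D_i$. In round $t$, client $i$ starts from the global model $\y_0=\x_t$ and runs stochastic gradient descent (SGD) with learning rate $\eta=\eta_t$:
\[
\y_{k+1}=\y_k-\eta\g_k,\qquad \g_k=\nabla F(\y_k,\xi_k),
\]
where the $\xi_k$ are independent and uniform in $D_i$. Its averaged update after $k$ steps is
\[
\bar\g_k=\frac1k\sum_{j=0}^{k-1}\g_j=\frac{\y_0-\y_k}{\eta k}.
\]
A client with a single sample has exact gradients.

\subsection{Communication Model}
The downlink is error-free. On the uplink, client $i$ sends $\z_t^i$ subject to $\|\z_t^i\|^2\le P_i$, and the server receives $\sum_ih_t^i\z_t^i+\w_t$. Here $h_t^i\sim\mathcal{CN}(0,\sigma_h^2)$, and $\w_t$ is centered Gaussian noise with variance $\sigma_c^2$ per entry. The client knows only $\hh_t^i=h_t^i+\Delta_t^i$, where $\Delta_t^i\sim\mathcal{CN}(0,\sigt_h^2)$. All gains, errors, noises, and samples are independent. We allow any $\sigma_h>0$ and $\sigt_h,\sigma_c\ge0$, and write $\rho=\sigma_h^2/(\sigma_h^2+\sigt_h^2)$.

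\section{The Power Threshold of \alg}
In \alg, a client that takes $\tau$ steps sends $\z_t^i=\beta_t\alpha_i(\y_\tau-\y_0)/(\tau\hh_t^i)$, and the server divides the received signal by $\beta_t$. We fix three details. The client chooses $\tau$ greedily, as the first step that meets the power constraint. The server uses $\beta_t=\beta/\eta_t$ for a constant $\beta>0$. Both choices follow suggestions in \cite{acpc}. Finally, since the model is real, the server keeps the real part. Thus $\z_t^i=-\beta\alpha_i\bar\g_\tau/\hh_t^i$, and
\begin{gather}
\tau=\min\{k\ge1:\|\bar\g_k\|\le c\},\quad c=\frac{\sqrt{P_i}\,|\hh_t^i|}{\beta\alpha_i},\label{eq:stop}\\
\x_{t+1}=\x_t+\frac{\eta_t}{\beta}\,\mathrm{Re}\Big(\sum_ih_t^i\z_t^i+\w_t\Big).\label{eq:update}
\end{gather}
The squared budget $c^2$ is exponentially distributed with mean
\[
\Gamma_i=\frac{P_i(\sigma_h^2+\sigt_h^2)}{\beta^2\alpha_i^2}.
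\]
We call $\Gamma=\min_i\Gamma_i$ the {\it normalized power}. We make two assumptions:

\begin{assum}[Smoothness and Strong Convexity]\label{a1}
Every sample loss is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.
\end{assum}
\begin{assum}[Gradients at the Optimum]\label{a2}
The minimizer $\x_*$ of $F$ satisfies $\|\nabla F(\x_*,\xi)\|\le\zeta$ for every sample $\xi$.
\end{assum}

Learning rates are deterministic and lie in $(0,1/L]$. We call them {\it diminishing} if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Each local step applies one of finitely many contractions, so local runs are bounded and $\tau$ is finite almost surely.

Let $V_i^\eta(\x)=\E[\bar\g_\tau]$ be the mean update of client $i$ started at $\x$, and let $V^\eta=\sum_i\alpha_iV_i^\eta$. Lemma~\ref{lem:limit} below shows that these fields have limits $V_i^0$ and $V^0$ as $\eta\to0$. Since $\E[h_t^i\mid\hh_t^i]=\rho\hh_t^i$, we can write \eqref{eq:update} as
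\begin{equation}\label{eq:sa}
\x_{t+1}=\x_t-\rho\eta_tV^{\eta_t}(\x_t)+\eta_t\bn_t,
\end{equation}
where $\bn_t$ is a martingale difference. With imperfect CSI, $h_t^i/\hh_t^i$ has infinite variance. Nevertheless, the power constraint bounds the conditional second moment of $(\x_{t+1}-\x_t)/\eta_t$ by
\[
M^2=\beta^{-2}\Big(\sigma_h^2\big(\textstyle\sum_i\sqrt{P_i}\big)^2+d\sigma_c^2\Big).
\]
In particular, $\|\rho V^\eta\|\le M$ and $\E\|\bn_t\|^2\le M^2$.

\subsection{Above the Threshold}
Define $\psi(r)=\min\{\mu r/4,\ \sqrt{\Gamma/\kappa}/24\}$.

\begin{theorem}[Global Convergence]\label{thm:up}
Under Assumptions~\ref{a1}--\ref{a2}, let $\Gamma\ge2500\kappa\zeta^2$. For each $\eta\in[0,1/L]$, the field $V^\eta$ has a unique zero $\bar\x^\eta$, and
\[
\|\bar\x^\eta-\x_*\|\le\frac{8\zeta^3}{\mu\Gamma}.
\]
With diminishing learning rates, $\x_t\to\bar\x^0$ almost surely from every initial model. With a constant learning rate $\eta$, the distances $r_t=\|\x_t-\bar\x^\eta\|$ satisfy
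\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\E[r_t\psi(r_t)]\le
\underbrace{\frac{r_0^2}{2\rho\eta T}}_{\text{optimization error}}
+\underbrace{\frac{\eta d\sigma_c^2}{2\rho\beta^2}}_{\text{channel noise error}}\\
+\underbrace{\frac{\eta(\sigma_h^2+\sigt_h^2)}{2\beta^2}\Big(\sum_i\sqrt{P_i}\Big)^2}_{\text{fading and estimation error}}.
\end{multline*}
\end{theorem}

\begin{proof}[Proof Sketch]
We run a client from two models with the same samples and the same budget. Changing the starting point with the step count held fixed gives a restoring term. Changing the step count gives a second term, which may have either sign. Near the optimum, the first has slope at least of order $\mu$ and the second has slope $O(L\zeta^2/\Gamma)$. Farther away, we use an angle bound for local SGD. The full proof is in Section~\ref{sec:proof}.
\end{proof}

All three errors in Theorem~\ref{thm:up} vanish when $\eta$ is of order $T^{-1/2}$. Also, the limit depends on the channel only through the $\Gamma_i$. At a given normalized power, CSI error therefore adds no bias.

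\subsection{Below the Threshold}
Let $f$ be a smooth, compactly supported vector field on $\R^n$ with $\ip{f(\bu)}{\bu}<0$ whenever $\|\bu\|=1$. Let $\varphi_s$ be its flow. Any smooth system that points strictly inward on some sphere takes this form after an affine change of variables and a cutoff.

\begin{theorem}[Arbitrary Dynamics]\label{thm:down}
There is an absolute constant $C$ with the following property. Consider $m=4n+1$ clients with equal weights and powers, and let $\zeta>0$ and
\[
\kappa\ge Cn\max\{1,\Gamma/\zeta^2\}.
\]
For every such $f$ and all $\delta,T_0>0$, there are single-sample losses on $\R^{2n}$ satisfying Assumptions~\ref{a1}--\ref{a2} with these $\kappa$ and $\zeta$, and numbers $\theta,\Sigma_0>0$, such that the following holds.

Write $\x_t=(\bu_t,\bv_t)\in\R^n\times\R^n$ and $s_t=\sum_{j<t}\eta_j$. If $\|\bu_0\|\le1$, $\bv_0=\0$, and $\sum_t\eta_t^2\le\Sigma_0$, then with probability at least $1-\delta$,
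\[
\big\|\x_{t'}-\big(\varphi_{\theta(s_{t'}-s_t)}(\bu_t),\0\big)\big\|\le\delta
\]
simultaneously for all $t\le t'$ with $\theta(s_{t'}-s_t)\le T_0$. If $f(\0)=\0$, then $\x_*=\0$ and $V^\eta(\x_*)=\0$ for every $\eta$.
\end{theorem}

\begin{proof}[Proof Sketch]
For the convex function $\max\{0,p_1,2p_1+p_2\}$, the stopped gradient flow can be computed exactly. The Jacobian of its mean update is not symmetric and is negative in one direction. Both features survive smoothing and regularization. We place copies of this loss on $n$ coordinate planes, in mirrored pairs. One last strongly convex client cancels the negative directions and stores $f$ in the coordinates $\bv$. The antisymmetric part then turns $\bv$ into a velocity for $\bu$. The full proof is in Section~\ref{sec:proof}.
\end{proof}

The instability comes from the dependence of $\tau$ on the model. If $\tau$ were a function of the CSI alone, then $V_i^\eta$ would be a positive mixture of maps of the form identity minus contraction, and hence strongly monotone at every power. Combining the two theorems gives the threshold.

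\begin{corollary}\label{cor}
Let $\Gamma^*(\kappa,\zeta)$ be the infimum of the levels above which \alg{} converges almost surely for all instances satisfying Assumptions~\ref{a1}--\ref{a2}, all initial models, and all diminishing learning rates. For $\kappa\ge2C$,
\[
\frac{\kappa\zeta^2}{2C}\le\Gamma^*(\kappa,\zeta)\le2500\,\kappa\zeta^2.
\]
\end{corollary}

When $\Gamma\gg\zeta^2$, a client with gradient norm $\zeta$ needs a second local step with probability about $\zeta^2/\Gamma$. In the worst case, stability thus allows extended training in only an $O(1/\kappa)$ fraction of the rounds. The server can also raise $\Gamma$ by lowering $\beta$, but the channel noise error then grows in proportion to $\Gamma$.

\section{Examples}\label{sec:ex}
{\it 1) A cycle.} Take $n=2$ and $f(\bu)=(1-4\|\bu\|^2)\bu+(-u_2,u_1)$, cut off outside radius $2$. For $s\in[3,4]$, the map $\varphi_s$ rotates by the angle $s$ and takes the annulus $0.4\le\|\bu\|\le0.6$ to within $0.01$ of the circle of radius $1/2$. Apply Theorem~\ref{thm:down} with $T_0=4$, $\delta=0.01$, $\|\bu_0\|=1/2$, and small diminishing rates with $\theta\eta_t\le1$. Split the training into windows whose lengths in the clock $\theta s_t$ lie in $[3,4]$. With probability at least $0.99$, every window ends in the annulus and moves $\bu_t$ by more than $0.4$. Hence nine clients keep the model circling $\x_*=\0$. This proves the lower bound in Corollary~\ref{cor}.

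{\it 2) The Lorenz system.} This system has a trapping ball. Thirteen clients with a six-dimensional model therefore suffice to track it, after rescaling, on every window of a prescribed length.

{\it 3) The bias.} Take three single-sample clients on $\R$ with equal weights and powers, and $F_i(x)=\mu x^2/2+b_ix$, where $(b_1,b_2,b_3)=(\zeta,-\zeta/2,-\zeta/2)$. By Lemma~\ref{lem:limit}, $V_i^0(x)=\int_0^{F_i'(x)}\exp(-u^2/\Gamma)\,du$. Expanding the integrand gives $\bar x^0-x_*\sim\zeta^3/(12\mu\Gamma)$ as $\Gamma\to\infty$. The bias bound in Theorem~\ref{thm:up} thus has the correct order.

\section{Conclusion}
In this paper, we have determined, up to absolute constants, the normalized power that guarantees convergence of \alg{} on strongly convex losses. Above it, the algorithm converges under any Gaussian CSI error. Below it, strong convexity no longer prevents cycles or more complicated motion. The latter is a worst-case statement about the model trajectory: the motion can be slow, and we do not quantify the excess loss along it. We have not optimized the constants.

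\onecolumn
\allowdisplaybreaks
\section{Proof}\label{sec:proof}

\subsection{Comparing Two Local Runs}

\begin{lemma}\label{lem:two}
Fix a client $i$ satisfying Assumption~\ref{a1}, a rate $0<\eta\le1/L$, and points $\x\ne\x'$. Put $r=\|\x-\x'\|$ and $\e=(\x-\x')/r$. Suppose that $\|\nabla F(\x',\xi)\|\le Z$ for all $\xi\in D_i$.
\begin{enumerate}
\item[(a)] $\|V_i^\eta(\x')-\nabla F_i(\x')\|\le2Z^3/\Gamma$.
\item[(b)] If the same gradient bound holds at $\x$, then $\|(V_i^\eta-\nabla F_i)(\x)-(V_i^\eta-\nabla F_i)(\x')\|\le74LZ^2r/\Gamma$.
\item[(c)] If $\Gamma\ge48^2\kappa Z^2$, then $\ip{V_i^\eta(\x)-V_i^\eta(\x')}{\e}\ge\psi(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conclusions become stronger as $\Gamma$ increases, so we may take $\Gamma=\Gamma_i$. Run SGD indefinitely from $\x$ and $\x'$ with the same samples, and use the same budget $c$ in \eqref{eq:stop}. Primes denote the second run.

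{\it Step 1: Pathwise bounds.} Let $\boldsymbol\delta_k=\y_k-\y_k'$, $\q_k=\g_k-\g_k'$, and $\bar\q_k=\bar\g_k-\bar\g_k'$. Strong convexity and cocoercivity give
\begin{equation}\label{eq:coco}
\ip{\q_k}{\boldsymbol\delta_k}\ge\max\Big\{\mu\|\boldsymbol\delta_k\|^2,\frac{\|\q_k\|^2}{L}\Big\}\ge\frac{\|\q_k\|\|\boldsymbol\delta_k\|}{\sqrt\kappa},
\qquad
\|\boldsymbol\delta_{k+1}\|^2\le\|\boldsymbol\delta_k\|^2-\eta\ip{\q_k}{\boldsymbol\delta_k}.
\end{equation}
Hence $\|\boldsymbol\delta_k\|-\|\boldsymbol\delta_{k+1}\|\ge\eta\|\q_k\|/(2\sqrt\kappa)$. Since $\eta k\bar\q_k=\boldsymbol\delta_0-\boldsymbol\delta_k$,
\begin{equation}\label{eq:angle}
\|\bar\q_k\|\le r\min\Big\{L,\frac2{\eta k}\Big\},\qquad
\ip{\bar\q_k}{\e}\ge\frac{r-\|\boldsymbol\delta_k\|}{\eta k}\ge\frac1{2k\sqrt\kappa}\sum_{j<k}\|\q_j\|\ge0.
\end{equation}
Next, put $\bd_k=\g_k'-\nabla F(\x',\xi_k)$. Cocoercivity gives $\|\y_k'-\x'-\eta\bd_k\|^2\le\|\y_k'-\x'\|^2-\eta\|\bd_k\|^2/L$. The remaining part of the step has norm at most $\eta Z$. Therefore $\|\y_k'-\x'\|\le\eta kZ$, and
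\[
\|\y_{k+1}'-\x'\|^2\le\|\y_k'-\x'\|^2-\eta\|\bd_k\|^2/L+(2k+1)\eta^2Z^2.
\]
It follows that
\begin{equation}\label{eq:ref}
\|\bar\g_k'\|\le Z,\qquad \sum_{j<k}\|\bd_j\|^2\le\eta LZ^2k^2.
\end{equation}
Since $\E\bar\g_1'=\nabla F_i(\x')$ and $\Pr(\tau'>1)\le Z^2/\Gamma$, part (a) follows.

{\it Step 2: Changing the stopping time.} From now on we condition on $\xi_0$, and put $G=\max\{\|\g_0\|,Z\}$. Write
\[
\E[\bar\g_\tau-\bar\g'_{\tau'}]=\E\bar\q_\tau+B,\qquad B=\E[\bar\g'_\tau-\bar\g'_{\tau'}].
\]
We claim that
\begin{equation}\label{eq:B}
\|B\|\le2Z\min\{1,G^2/\Gamma\}\qquad\text{and}\qquad\|B\|\le72GZLr/\Gamma.
\end{equation}
The first bound holds because $\tau=\tau'=1$ when $c\ge G$.

For the second, let $k_0=\lceil1/(\eta L)\rceil$, so that $1\le\eta Lk_0\le2$. Divide the positive integers into blocks $I_0=[1,2k_0)$ and $I_b=[2^bk_0,2^{b+1}k_0)$ for $b\ge1$. Let $E_k$ be the event that $\min(\tau,\tau')\le k<\max(\tau,\tau')$ and that $\min(\tau,\tau')$ lies in the block of $k$. Telescoping within that block gives
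\begin{equation}\label{eq:tel}
\bar\g'_\tau-\bar\g'_{\tau'}=\operatorname{sgn}(\tau-\tau')\sum_{k\ge1}\mathbf 1_{E_k}\frac{\g_k'-\bar\g_k'}{k+1}+\mathbf r,
\qquad \|\mathbf r\|\le2Z\sum_{b\ge0}\mathbf 1_{E_{\max I_b}}.
\end{equation}
On $E_k$, we have $c<G$, and $c$ lies between $\min_j\|\bar\g_j\|$ and $\min_j\|\bar\g_j'\|$, where $j\le k$ ranges over the block of $k$. These minima differ by at most $\max_j\|\bar\q_j\|$. The density of $c$ on $[0,G]$ is at most $2G/\Gamma$. Put $p=2GLr/\Gamma$. By \eqref{eq:angle}, the probability of $E_k$ given all the samples is at most $p$ for $k\in I_0$, and at most $2^{1-b}p$ for $k\in I_b$ with $b\ge1$.

Consider $I_0$ first. The factor $\operatorname{sgn}(\tau-\tau')\mathbf 1_{E_k}$ is determined by $c,\xi_0,\dots,\xi_{k-1}$. In the expectation of \eqref{eq:tel}, we may therefore replace $\g_k'$ by $\nabla F_i(\y_k')$. By smoothness and $\|\y_j'-\x'\|\le\eta jZ$,
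\[
\E\|\nabla F_i(\y_k')-\bar\g_k'\|\le\frac32\eta LkZ+\E\Big\|\nabla F_i(\x')-\frac1k\sum_{j<k}\nabla F(\x',\xi_j)\Big\|\le\frac32\eta LkZ+\frac{3Z}{\sqrt k}.
\]
In the last step, the fixed sample $\xi_0$ contributes at most $2Z/k$ and the other samples at most $Z\sqrt{k-1}/k$. As $\sum_{k\ge1}1/(\sqrt k(k+1))\le2$, this block contributes at most $(6+6+2)Zp$ to $\|B\|$, including its remainder.

For $b\ge1$, put $N=2^bk_0$. By \eqref{eq:ref} and the Cauchy--Schwarz inequality,
\[
\sum_{k\in I_b}\frac{\|\g_k'-\bar\g_k'\|}{k+1}\le\frac1N\sum_{k\in I_b}(2Z+\|\bd_k\|)\le2Z+2Z\sqrt{\eta LN}.
\]
These blocks and their remainders contribute at most $Zp\sum_{b\ge1}2^{1-b}(4+2\cdot2^{(b+1)/2})\le22Zp$. The total is $36Zp$, which proves \eqref{eq:B}.

In part (b), we have $G=Z$ and $\|\E\bar\q_\tau-\q_0\|\le2Lr\Pr(\tau>1)\le2LZ^2r/\Gamma$. Adding \eqref{eq:B} and averaging over $\xi_0$ proves (b).

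{\it Step 3: The restoring term dominates.} Assume that $\sqrt\Gamma\ge48\sqrt\kappa Z$. Suppose first that $G\le\sqrt\Gamma$. Then $\Pr(\tau=1)\ge\exp(-1)>1/3$, so \eqref{eq:angle} gives $\ip{\E\bar\q_\tau}{\e}\ge\ip{\q_0}{\e}/3$. By \eqref{eq:coco}, $\ip{\q_0}{\e}\ge\max\{\mu r,\|\q_0\|/\sqrt\kappa\}$. If $G\le2Z$, the second bound in \eqref{eq:B} gives $\|B\|\le\mu r/16$. If $G>2Z$, then $\|\q_0\|\ge G/2$, and the first bound gives $\|B\|\le G/(24\sqrt\kappa)$. In both cases $\|B\|\le\ip{\q_0}{\e}/12$, so $\ip{\E\bar\q_\tau+B}{\e}\ge\mu r/4$.

Suppose now that $G>\sqrt\Gamma$. On the event $c\ge\sqrt\Gamma$, the index $k=\max\{1,\tau-1\}$ satisfies $\|\bar\g_k\|\ge\sqrt\Gamma$ and $k\ge\tau/2$. Hence $\sum_{j<\tau}\|\q_j\|\ge k\|\bar\q_k\|\ge\tau(\sqrt\Gamma-Z)/2$. By \eqref{eq:angle} and \eqref{eq:B},
\[
\ip{\E\bar\q_\tau+B}{\e}\ge\exp(-1)\frac{\sqrt\Gamma-Z}{4\sqrt\kappa}-2Z\ge\Big(\frac1{12}-\frac1{24}\Big)\sqrt{\Gamma/\kappa}.
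\]
Averaging over $\xi_0$ proves (c).
\end{proof}

\subsection{Small Learning Rates}
Let $\y(s)$ be the gradient flow of $F_i$ from $\x$. Put $A(s)=(\x-\y(s))/s$ and $A(0)=\nabla F_i(\x)$. This curve is continuous, and $\|A(s)\|=O(1/s)$.

\begin{lemma}\label{lem:limit}
The norm $\|A(s)\|$ is non-increasing. For each $c>0$, the curve $A$ has exactly one point $S_{F_i}(\x,c)$ of norm $\min\{c,\|\nabla F_i(\x)\|\}$. As $\eta\to0$, the fields $V_i^\eta$ converge locally uniformly to a field $V_i^0$, which also satisfies Lemma~\ref{lem:two}. For a single-sample client,
\begin{equation}\label{eq:V0}
V_i^0(\x)=\E S_{F_i}(\x,c)=A(0)+\int_0^\infty\big(1-\exp(-\|A(s)\|^2/\Gamma_i)\big)A'(s)\,ds.
\end{equation}
\end{lemma}

\begin{proof}
Put $\g(s)=\nabla F_i(\y(s))$. Its norm is non-increasing because the flow is non-expansive. For $u\le s$, convexity gives
\[
\frac{d}{du}\frac12\|\y(u)-\y(s)\|^2\le F_i(\y(s))-F_i(\y(u))\le-(s-u)\|\g(s)\|^2.
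\]
Integration yields $\|\g(s)\|\le\|A(s)\|$, an estimate of the kind found in \cite{brezis}. Since $A'=(\g-A)/s$,
\[
(\|A\|^2)'=\frac{\|\g\|^2-\|A\|^2-\|\g-A\|^2}{s}\le-s\|A'\|^2.
\]
Thus $\|A\|$ is non-increasing, and $A$ is constant on any interval where its norm is constant. This proves the first two claims.

Let $\bs_k=k^{-1}\sum_{j<k}\nabla F(\x,\xi_j)$, so that $\bs_k\to\nabla F_i(\x)$ almost surely. For every $s_1>0$,
\begin{equation}\label{eq:lln}
\max_{1\le k\le s_1/\eta}\big\|\bar\g_k-A(\eta k)-(\bs_k-\nabla F_i(\x))\big\|\to0\quad\text{in probability as }\eta\to0.
\end{equation}
Indeed, fix a small $s_0>0$. For $\eta k\le s_0$, both $\bar\g_k-\bs_k$ and $A(\eta k)-\nabla F_i(\x)$ are $O(s_0)$, uniformly in $\eta$. For $s_0\le\eta k\le s_1$, use the convergence of $\bs_k$ and the fact that $\max_k\|\y_k-\y(\eta k)\|\to0$ in probability, by the Doob and Gr\"onwall inequalities.

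From any sequence $\eta\to0$, extract a subsequence along which \eqref{eq:lln} holds almost surely for all integers $s_1$. Almost surely, $c\ne\|\bs_k\|$ for every $k$. If there is a first $k$ with $\|\bs_k\|<c$, then $\bar\g_\tau\to\bs_k$. Otherwise $\tau\to\infty$, while $\eta\tau$ stays bounded because $A(s)\to\0$. Along any further subsequence with $\eta\tau\to s$, both $\bar\g_{\tau-1}$ and $\bar\g_\tau$ tend to $A(s)$. Then $\|A(s)\|=c$, so $\bar\g_\tau\to S_{F_i}(\x,c)$.

The limit does not depend on the subsequence, and $\bar\g_\tau$ is bounded by \eqref{eq:ref}. Hence $V_i^\eta(\x)$ converges. Lemma~\ref{lem:two}(b) makes the convergence locally uniform, and all its inequalities pass to the limit.

With a single sample, the limit of $\bar\g_\tau$ is $S_{F_i}(\x,c)$ in both cases. Finally, $S_{F_i}(\x,c)=A(0)+\int_0^\infty\mathbf 1\{c<\|A(s)\|\}A'(s)\,ds$. Since $\|A'\|\le L\|\nabla F_i(\x)\|$ and $\|A\|^2$ is integrable, Fubini's theorem gives \eqref{eq:V0}.
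\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Fix $\eta\in[0,1/L]$. Lemma~\ref{lem:two}(a) gives $\|V^\eta(\x_*)\|\le2\zeta^3/\Gamma=\psi(R)$, where $R=8\zeta^3/(\mu\Gamma)$. By Lemma~\ref{lem:two}(c) with $\x'=\x_*$, we have $\ip{V^\eta(\x)}{\x-\x_*}\ge0$ when $\|\x-\x_*\|=R$. Since $V^\eta$ is continuous, Brouwer's theorem gives a zero $\bar\x^\eta$ in the ball of radius $R$. If $\zeta=0$, take $\bar\x^\eta=\x_*$.

The sample gradients at $\bar\x^\eta$ have norm at most $\zeta+LR\le1.01\zeta$, and $48\cdot1.01<50$. We may therefore apply Lemma~\ref{lem:two}(c) again, now with $\x'=\bar\x^\eta$:
\begin{equation}\label{eq:pull}
\ip{V^{\eta'}(\x)-V^{\eta'}(\bar\x^\eta)}{\x-\bar\x^\eta}\ge r\psi(r),\qquad r=\|\x-\bar\x^\eta\|,\quad \eta'\in[0,1/L].
\end{equation}
Taking $\eta'=\eta$ proves uniqueness. For a constant learning rate, it also gives $\E r_{t+1}^2\le\E r_t^2-2\rho\eta\E[r_t\psi(r_t)]+\eta^2M^2$. Telescoping proves the finite-time bound.

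For diminishing rates, the martingale $\Xi_t=\sum_{j<t}\eta_j\bn_j$ is bounded in $L^2$, so it converges almost surely. Put $X_t=\x_t+\Xi_\infty-\Xi_t$. Then $X_t-\x_t\to\0$ and $X_{t+1}=X_t-\rho\eta_tV^{\eta_t}(\x_t)$. Fix $a>0$. Since $V^{\eta_t}(\bar\x^0)\to\0$ and $\|\rho V^{\eta_t}\|\le M$, \eqref{eq:pull} shows that for all large $t$,
\[
\|X_t-\bar\x^0\|\ge a\quad\Longrightarrow\quad\|X_{t+1}-\bar\x^0\|\le\|X_t-\bar\x^0\|-\tfrac12\rho\eta_t\psi(a/2).
\]
As $\sum_t\eta_t=\infty$ and the increments tend to zero, $\limsup_t\|X_t-\bar\x^0\|\le a$. Since $a$ is arbitrary, $\x_t\to\bar\x^0$. \qed

\subsection{A Destabilizing Client}
From now on, all clients have one sample and $\Gamma_i=\Gamma$. We write $V_K$ for the field \eqref{eq:V0} of a loss $K$. This field is equivariant under translations and rotations. Rescaling time in the gradient flow also shows that, for $\lambda>0$,
\begin{equation}\label{eq:scale}
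\widetilde K(\x)=\lambda^{-1}K(\pm\lambda\x)\quad\Longrightarrow\quad V_{\widetilde K}(\x)=\pm V_K(\pm\lambda\x).
\end{equation}

\begin{lemma}\label{lem:gadget}
There are absolute constants $a,\mu_0\in(0,1]$ and $L_0$ with the following property. For all $\Gamma\ge9$ and $0<\mu_1\le\mu_0$, there are a $\mu_1$-strongly convex, $L_0$-smooth loss $K$ on $\R^2$ and points $\p^1,\p^2$ with $\|\nabla K(\p^l)\|<3$, at which $V_K$ is differentiable and
\[
DV_K(\p^l)=\mu_1I+R_l/\Gamma,\qquad\|R_l\|\le1/a,\qquad(R_1)_{11}\le-a,\qquad R_2\ne R_2^\top.
\]
Moreover, for $\w$ of any dimension, the field of $K(\p)+\mu_1\|\w\|^2/2$ is differentiable at $(\p^l,\0)$, with Jacobian $DV_K(\p^l)\oplus b_lI$ for some $b_l\in[0,\mu_1]$.
\end{lemma}

\begin{proof}
{\it Step 1: An exact computation.} Let $H(\p)=\max\{0,p_1,2p_1+p_2\}$, and let $\p$ be near $\p^0=(3,0)$. The subgradient flow from $\p$ has velocity $-(2,1)$ for a time $t_1=(p_1+p_2)/3$, then velocity $-(1,0)$ for a time $t_2=(p_1-2p_2)/3$, and then stops. Its starting point minus its endpoint is
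\[
Q(\p)=\big(p_1,\ (p_1+p_2)/3\big).
\]
The curve $A$ thus follows the segment from $(2,1)$ toward $(1,0)$ until it reaches $Q/(t_1+t_2)$, and then moves radially to $\0$. Put $c_*(\p)=\|Q\|/(t_1+t_2)$. The unique point $S_H(\p,c)$ of norm $\min\{c,\sqrt5\}$ on this curve is $cQ/\|Q\|$ for $c\le c_*(\p)$. For $c\ge c_*(\p)$, it lies on the fixed segment and depends only on $c$. At $\p^0$, we have $Q=(3,1)$, $c_*=\sqrt{10}/2$, and
\[
D\frac{Q}{\|Q\|}=10^{-3/2}\begin{pmatrix}1&-3\\-3&9\end{pmatrix}\begin{pmatrix}1&0\\1/3&1/3\end{pmatrix}=10^{-3/2}J_0,\qquad J_0=\begin{pmatrix}0&-1\\0&3\end{pmatrix}.
\]
The matrix $J_0$ is not symmetric, and $\e^\top J_0\e=-1/17$ for $\e=(4,1)/\sqrt{17}$. Define
\[
R_H(\p)=\int_0^3\big(S_H(\p,c)-\nabla H(\p)\big)\,2c\exp(-c^2/\Gamma)\,dc.
\]
The levels between $c_*(\p)$ and $c_*(\p^0)$ form an interval of length $O(\|\p-\p^0\|)$, on which $S_H(\p,c)-S_H(\p^0,c)=O(\|\p-\p^0\|)$. Hence, uniformly in $\Gamma\ge9$,
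\begin{equation}\label{eq:RH}
R_H(\p)=R_H(\p^0)+a_\Gamma J_0(\p-\p^0)+O(\|\p-\p^0\|^2),\qquad
a_\Gamma=10^{-3/2}\!\int_0^{\sqrt{10}/2}\!2c^2\exp(-c^2/\Gamma)\,dc\ge\frac1{20}.
\end{equation}

{\it Step 2: Smoothing.} Let $K=H*\phi_\varrho+\mu_1\|\cdot-\p^0\|^2/2$, where $\phi_\varrho$ is a smooth probability density supported in the disc of radius $\varrho$ about the origin. Let $\mathcal B$ be a small closed disc about $\p^0$, of radius $r$. For small $\varrho$ and $\mu_1$, we have $\nabla K(\p)=(2,1)+\mu_1(\p-\p^0)$ near $\mathcal B$, and this has norm less than $3$. Define $R_K$ by the same integral as $R_H$. On $\mathcal B$, it equals $\Gamma(V_K-\nabla K)$.

We claim that $R_K\to R_H$ as $(\varrho,\mu_1)\to(0,0)$, uniformly on $\mathcal B$ and in $\Gamma$. By convexity, the two flows satisfy
\[
\frac{d}{ds}\frac12\|\y_K-\y_H\|^2\le(K-H)(\y_H)+(H-K)(\y_K).
\]
Their speeds are at most $3$, and $K\to H$ locally uniformly. So if the starting points of $\y_K$ converge to that of $\y_H$ in $\mathcal B$, then $\y_K\to\y_H$ uniformly on bounded time intervals. The same holds for the curves $A$, since for a fixed initial time both gradients are $(2,1)+O(\mu_1)$. For fixed $c>0$, the first times at which $\|A_K\|\le c$ are therefore bounded. Every limit of the stopped points lies on $A_H$ and has norm $\min\{c,\sqrt5\}$, so it equals $S_H$. Thus $S_K(\cdot,c)\to S_H(\cdot,c)$ uniformly on $\mathcal B$, and dominated convergence proves the claim.

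By \eqref{eq:RH}, we can now fix absolute constants $r$, $\varrho$, and $\mu_0$ such that, for all $\mu_1\le\mu_0$ and $\Gamma\ge9$,
\[
\|R_K(\p)-R_H(\p^0)-a_\Gamma J_0(\p-\p^0)\|\le r/2000\quad\text{on }\mathcal B.
\]
Then $K$ is $L_0$-smooth for an absolute $L_0$. By Lemma~\ref{lem:two}(b), $R_K$ is $666L_0$-Lipschitz on $\mathcal B$, and hence differentiable almost everywhere. By the divergence theorem, the mean of $DR_K$ over $\mathcal B$ is within $1/1000$ of $a_\Gamma J_0$ in operator norm. This mean is not symmetric, and its quadratic form at $\e$ is below $-1/600$. So there are interior points $\p^1,\p^2$ of differentiability with $\e^\top DR_K(\p^1)\e\le-1/600$ and $DR_K(\p^2)$ not symmetric. Rotate the plane so that $\e$ is the first basis vector, and put $R_l=DR_K(\p^l)$.

{\it Step 3: Extra coordinates.} For $K(\p)+\mu_1\|\w\|^2/2$, the curve is $A(s)=(A_K(s),b(s)\w)$, where $b(s)=(1-\exp(-\mu_1s))/s$ decreases from $\mu_1$ to $0$. By \eqref{eq:V0}, the first block of the field differs from $V_K(\p)$ by at most $\Gamma^{-1}\|\w\|^2\int b^2\|A_K'\|\,ds=O(\|\w\|^2)$. The second block is $\w$ times
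\[
\mu_1+\int_0^\infty\big(1-\exp(-\|A(s)\|^2/\Gamma)\big)b'(s)\,ds,
\]
which lies in $[0,\mu_1]$ and is continuous in $(\p,\w)$. This gives the stated Jacobian.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:down}}
Since $\zeta$ is only an upper bound, we may replace it by $\min\{\zeta,\sqrt\Gamma\}$. Multiplying the losses by a constant, and dividing $\eta_t$ and $\beta$ by it, changes neither the iterates nor $\Gamma/\zeta^2$. We may thus assume that $\zeta=3$ and $\Gamma\ge9$. Let $\Lambda$ be a Lipschitz constant of $f$. Choose $\varepsilon>0$ with
\[
\varepsilon<\min_{\|\bu\|=1}|\ip{f(\bu)}{\bu}|,\qquad 2\varepsilon+(2+T_0)\varepsilon\exp(\Lambda T_0)\le\delta.
\]

{\it Step 1: The first $4n$ clients.} Apply Lemma~\ref{lem:gadget} with $\mu_1=\min\{\mu_0,a/8\}/(n\Gamma)$. Choose $\vartheta\in\{a^2/2,a^2/4\}$ so that $R_1+\vartheta R_2$ is not symmetric. For $1\le j\le n$ and $l\in\{1,2\}$, put
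\[
K_{jl}(\bu,\bv)=K\big(\p^l+(u_j,v_j)\big)+\frac{\mu_1}2\sum_{j'\ne j}(u_{j'}^2+v_{j'}^2).
\]
Let $\lambda_1=\lambda$ and $\lambda_2=\vartheta\lambda$, where $\lambda>0$ will be small. The first $4n$ losses are $\lambda_l^{-1}K_{jl}(\pm\lambda_l\x)$. By \eqref{eq:scale}, the constant terms of their fields cancel in pairs. By Lemma~\ref{lem:gadget}, the fields sum to
\[
2\lambda\big(J_{11}\bu+J_{12}\bv,\ J_{21}\bu+J_{22}\bv\big)+o(\lambda),\qquad J=\frac{R_1+\vartheta R_2}{\Gamma}+bI,\quad 0\le b\le2n\mu_1,
\]
uniformly on compact sets. Here $J_{11}\le-a/(4\Gamma)$, $J_{12}\ne J_{21}$, and $\|J\|\le3/(a\Gamma)$.

{\it Step 2: The last client.} Let $\omega=C_1/\Gamma$ for a large absolute constant $C_1$, and put $\nu=(J_{12}-J_{21})/\omega\ne0$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on the unit ball. The last loss is $2\lambda\Phi$, where
\[
\Phi(\bu,\bv)=-\frac{J_{11}}2\|\bu\|^2-J_{21}\ip{\bu}{\bv}+\frac{\omega-J_{22}}2\|\bv\|^2+\gamma\nu\chi(\bv)\ip{\bv}{f(\bu)}.
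\]
We choose $C_1$ so that the Hessian of the quadratic part has eigenvalues in $[a/(8\Gamma),2\omega]$. For small $\gamma>0$, those of $\nabla^2\Phi$ lie in $[a/(16\Gamma),3\omega]$ everywhere. All $4n+1$ losses are thus $O(\lambda)$-smooth and $\Omega(\lambda/(n\Gamma))$-strongly convex, with absolute constants. This gives Assumption~\ref{a1} for a suitable $C$.

The first $4n$ losses sum to an even convex function. Hence $\|\x_*\|\le16\Gamma\|\nabla\Phi(\0)\|/a$, independently of $\lambda$. As $\lambda\to0$, the norm of each client's gradient at $\x_*$ tends to $\|\nabla K(\p^l)\|<3$ or to $0$. So Assumption~\ref{a2} holds for small $\lambda$. If $f(\0)=\0$, then $\nabla\Phi(\0)=\0$ and $\x_*=\0$. At this point the last client sends zero and mirrored clients have opposite mean updates, so $V^\eta(\0)=\0$ for every $\eta$.

{\it Step 3: The mean dynamics.} By Lemma~\ref{lem:two}(a), the last client's field is $2\lambda\nabla\Phi+O(\lambda^3)$ on compact sets. Hence $-\rho V^0=(2\lambda\rho/m)(W+o(1))$ as $\lambda\to0$, where for $\|\bv\|<1$,
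\[
W_{\bu}=-\omega\nu\bv-\gamma\nu Df(\bu)^\top\bv,\qquad W_{\bv}=-\omega\bv-\gamma\nu f(\bu).
\]
With the linear map $\pi(\bu,\bv)=\bu-\nu\bv$, we obtain
\[
\frac{\pi W}{\gamma\nu^2}=f(\bu)-\nu^{-1}Df(\bu)^\top\bv.
\]
Choose $r\in(0,1)$ with $(1+|\nu|)r<\varepsilon$ and $\Lambda r(|\nu|+1/|\nu|)<\varepsilon$. Next fix $\gamma$ as in Step 2, with $\gamma|\nu|\sup\|f\|<\omega r$. Let $\mathcal C=\{\x:\|\pi\x\|\le1,\ \|\bv\|\le r\}$ and $\theta=2\lambda\rho\gamma\nu^2/m$. For small enough $\lambda$, which we now fix, the drift $U=-\rho V^0$ satisfies on the compact set $\mathcal C$
\begin{equation}\label{eq:sim}
\|\pi U(\x)/\theta-f(\pi\x)\|<\varepsilon,\qquad\qquad\ip{U_{\bv}(\x)}{\bv}<0\ \text{ if }\|\bv\|=r.
\end{equation}

{\it Step 4: The random iterates.} Let $\Xi_t=\sum_{j<t}\eta_j\bn_j$, with $\bn_j$ from \eqref{eq:sa}. By Doob's inequality, $\sup_t\|\Xi_t\|\le M\sqrt{\Sigma_0/\delta}$ with probability at least $1-\delta$. We work on this event. Let $X(s)$ be the piecewise linear path with $X(s_t)=\x_t-\Xi_t$. For $s\in[s_t,s_{t+1})$, its right derivative is $\dot X(s)=-\rho V^{\eta_t}(\x_t)$, and
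\[
\|X(s)-\x_t\|\le M\sqrt{\Sigma_0/\delta}+M\sqrt{\Sigma_0}.
\]
Recall that $\eta_t\le\sqrt{\Sigma_0}$, that $V^\eta\to V^0$ locally uniformly, and that $V^0$ is continuous. We can therefore choose $\Sigma_0\le L^{-2}$ so small that this distance is at most $\varepsilon$, and that \eqref{eq:sim} holds with $\dot X(s)$ in place of $U(X(s))$ whenever $X(s)\in\mathcal C$.

By \eqref{eq:sim} and the choice of $\varepsilon$, the derivative $\dot X$ then points strictly inward on both faces $\|\bv\|=r$ and $\|\pi\x\|=1$. Since $X(0)\in\mathcal C$, the path never leaves $\mathcal C$. Thus $\|\pi\dot X-\theta f(\pi X)\|\le\theta\varepsilon$ at all times, and $\|\x_t-(\pi X(s_t),\0)\|\le2\varepsilon$ for all $t$. For $0\le\theta(s_{t'}-s_t)\le T_0$, Gr\"onwall's inequality gives
\[
\big\|\x_{t'}-\big(\varphi_{\theta(s_{t'}-s_t)}(\bu_t),\0\big)\big\|\le2\varepsilon+(2\varepsilon+\varepsilon T_0)\exp(\Lambda T_0)\le\delta.
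\]
This completes the proof. \qed

\end{document}
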